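# How Simple is the Proof of Implicit Denoising in Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu et al. (2022) state that a linear graph convolution, trained on noisy features for $k$ gradient steps of size $\alpha$, has excess clean loss $\mathcal O(1/(2k\alpha))+\mathcal O(\tau\log n/n)$. Here $n$ is the number of nodes and $\tau$ measures connectivity. We show that this statement is false as printed, and we give a short proof of a corrected one. The loss must be averaged over the nodes. The stated rate then holds, with the stated probability, as soon as any one of three quantities is $\mathcal O(\log n)$: the depth, the smoothing parameter, or a squared conditioning ratio of the clean problem. An example shows that this proviso cannot be dropped. Without it, the noise term still vanishes whenever $\tau/n\to0$. The proof consists of a second moment, an observation about signs, and one completed square.

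## 1 Introduction

A graph neural network (GNN) averages features over neighborhoods, so independent errors in the features partly cancel. Liu et al. (2022) call this *implicit denoising*. They train a linear GNN on a squared loss $f$ built from noisy features, and evaluate it on the loss $g$ built from clean features. Their main theorem (Theorem 1) asserts that, with probability $1-1/d$,

$$
g(W_k)-g(W^*)\le \mathcal O\Big(\frac1{2k\alpha}\Big)+\mathcal O\Big(\frac{\tau\log n}{n}\Big),\tag{1}
$$

where $W_k$ is the $k$-th gradient descent iterate for $f$, $W^*$ minimizes $g$, and $d$ is the number of features. Their argument uses Hoeffding's inequality, two union bounds, the descent lemma, a telescoping sum, and a comparison of $f$ with $g$. We know of no other proof. This leads to our question:

*What is the shortest correct route to the denoising bound?*

No route reaches Eq. (1) as printed, where $f$ and $g$ are sums over nodes. It fails on a union of four cliques, for any constants independent of $n$ (Proposition 1). We therefore do not prove the printed statement. We prove the corresponding bound for the *mean* squared error, which is the name Liu et al. give to their loss. In it, $\log n$ is replaced by an explicit factor (Theorem 1). Proposition 1 shows that neither change can be omitted.

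Our proof does not track the value of $f$. Since $f$ is quadratic, its last gradient is at most the average of the earlier ones in norm. Pairing this gradient with the error then gives an exact identity for the clean excess loss. The noise enters through a single norm, which Markov's inequality controls.

**Notations.** The graph is undirected and has $n$ nodes. Its adjacency matrix with self-loops is $\widetilde A$, with degree matrix $\widetilde D$. The observed features are $X=X^*+\eta\in\mathbb R^{n\times d}$, where $X^*$ is fixed and $\eta$ is noise. The fixed label matrix $Y\in\{0,1\}^{n\times c}$ has one-hot rows. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, $\|\cdot\|_{\rm op}$ for the operator norm, $B^+$ for the pseudoinverse of $B$, and $\Rightarrow$ for convergence in distribution.

## 2 The Framework: Neumann Graph Convolution

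**The Filter.** Let $T$ be either $\widetilde D^{-1}\widetilde A$ or $\widetilde D^{-1/2}\widetilde A\widetilde D^{-1/2}$. Our results cover both. For a smoothing parameter $\lambda>0$ and a depth $S$, the model of Liu et al. outputs $\mathcal AXW$, where

$$
\mathcal A=\frac1{\lambda+1}\sum_{s=0}^S\Big(\frac{\lambda}{\lambda+1}T\Big)^s .
$$

The coefficients of this polynomial in $T$ sum to $r=1-\big(\frac\lambda{\lambda+1}\big)^{S+1}\le1$.

**The Connectivity Factor.** The noise that survives at a node is determined by the length of its row in $\mathcal A$.

**Definition 1** (High-order graph connectivity factor; Liu et al., 2022).

$$
\tau=\frac n{r^2}\,\max_i\sum_{j=1}^n\mathcal A_{ij}^2 .
$$

**Remark 1.** We need two properties of $\tau$:

$$
\|\mathcal A\|^2\le\tau,\qquad \sqrt{n/\tau}\le 1+\min\{\lambda,S\}.\tag{2}
$$

The first follows by summing over rows. For the second, $T$ has nonnegative entries, so $\mathcal A_{ii}\ge1/(\lambda+1)$. Hence $\sqrt{n/\tau}\le(\lambda+1)r=\sum_{s=0}^S(\frac\lambda{\lambda+1})^s$, which is at most $\lambda+1$ and at most $S+1$.

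## 3 Main Theory

The noisy and clean losses, as printed by Liu et al., are

$$
f(W)=\|\mathcal AXW-Y\|^2,\qquad g(W)=\|\mathcal AX^*W-Y\|^2 .
$$

Let $W^*$ minimize $g$, and let $W_{j+1}=W_j-\alpha\nabla f(W_j)$. We recall their four assumptions.

**Assumption 1.** The entries of $\eta$ are i.i.d. and centered, and $\mathbb E e^{t\eta_{ij}}\le e^{\sigma^2t^2/2}$ for all real $t$.

Expanding at $t=0$ gives $\mathbb E\eta_{ij}^2\le\sigma^2$. Theorem 1 needs no further information about the tails.

**Assumption 2.** $\tau/n\to0$ as $n\to\infty$.

By Eq. (2), this forces both $\lambda$ and $S$ to grow with $n$. Our bound holds without this assumption, which serves only to make it tend to zero.

**Assumption 3.** The weights $W^*$, $W_0$ and $W_k$ have norm at most $C$, a constant independent of $n$.

As $W_k$ is random, our bound applies to those outcomes and steps for which this holds.

**Assumption 4.** The gradient $\nabla f$ is $L$-Lipschitz.

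Both $L$ and $\alpha$ may depend on the observed features. We begin with the size of the aggregated noise.

**Lemma 1.** *Let $\nu=d\sigma$. Under Assumption 1, $\|\mathcal A\eta\|^2\le\nu^2\tau$ with probability at least $1-1/d$.*

The proof is in Appendix A. This replaces Lemma 1 of Liu et al., which claims that with the same probability

$$
\|\mathcal A\eta\|^2\le 2\tau r^2\sigma^2(4\log n+\log 2d)/n.\tag{3}
$$

We will see that Eq. (3) is false in general.

To state the theorem, let $\bar f=f/n$ and $\bar g=g/n$ be the mean squared errors. The iterates $W_k$ are those of gradient descent on $\bar f$ with step $\bar\alpha=n\alpha$. The condition $\alpha\le1/L$ reads $\bar\alpha\le1/\bar L$, where $\bar L=L/n$ is the smoothness constant of $\bar f$. Define the conditioning ratio

$$
\kappa=\|(\mathcal AX^*)^+\|_{\rm op}\,\sqrt{g(W^*)} .
$$

It is zero if the clean model fits the labels. Since $g(W^*)\le g(0)=n$, we also have $\kappa^2\le1/\mu$ whenever the nonzero eigenvalues of $\frac1n(\mathcal AX^*)^\top\mathcal AX^*$ are at least $\mu$.

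**Theorem 1.** *Suppose Assumptions 1 and 4 hold and $0<\alpha\le1/L$. With probability at least $1-1/d$, every step $k\ge1$ that satisfies Assumption 3 obeys*

$$
\bar g(W_k)-\bar g(W^*)\le\frac{8C^2}{k\bar\alpha}+\Big(10C^2\nu^2+4\min\big\{C\nu\sqrt{n/\tau},\ \nu^2\kappa^2\big\}\Big)\frac\tau n .\tag{4}
$$

*Consequently, with constants that depend only on $C,\sigma,d$,*

$$
\bar g(W_k)-\bar g(W^*)\le\mathcal O\Big(\frac1{2k\bar\alpha}\Big)+\mathcal O\Big(\big(1+\min\{\lambda,S,\kappa^2\}\big)\frac{\tau}{n}\Big).\tag{5}
$$

The proof is in Appendix B.

**Remark 2 (The original rate).** If any one of $\lambda,S,\kappa^2$ is $\mathcal O(\log n)$, then Eq. (5) is Eq. (1) for the mean squared error. If $\kappa$ is bounded, the logarithm disappears. With no condition on these three quantities, the second term of Eq. (4) is $\mathcal O(\tau/n+\sqrt{\tau/n})$. So the qualitative conclusion of Liu et al., that the noise becomes harmless for large $k$ and $n$, holds for the mean loss under their four assumptions alone.

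**Remark 3 (Taking Eq. (3) as a hypothesis).** Liu et al. list their Lemma 1 among the hypotheses of their theorem. Our proof shows that, for every noise matrix,

$$
g(W_k)-g(W^*)\le\frac{8C^2}{k\alpha}+(10C^2+4\kappa^2)\,\|\mathcal A\eta\|^2.\tag{6}
$$

So whenever Eq. (3) does hold, Eq. (1) follows for the summed loss, with a constant that also depends on $\kappa$. Part (c) below shows that this dependence cannot be dropped.

**Case Study: Why the Statement Must Change.** The following examples have $d=c=2$, so it suffices to violate a bound with probability above $1/2$.

**Proposition 1.** *Let the noise entries be uniform on $\{\pm\sigma\}$ with $\sigma=1/4$, and let $W_0=0$ and $C=6$. There are three sequences of instances, indexed by $m\to\infty$ with $n\sim4m$, that satisfy Assumptions 1, 2 and 4. They have $\alpha\le1/L$, $1/(k\alpha)\le1/m$, and the following properties, where $\Gamma=g(W_k)-g(W^*)$.*

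*(a) Assumption 3 holds for all outcomes and all steps, $4\le\tau\le8$, $g(W^*)=0$, and $\Gamma\Rightarrow\sigma^2\chi^2_4$. Eq. (3) fails with probability tending to one.*

*(b) Assumption 3 holds for all steps with probability at least $71/72-o(1)$, $4\le\tau\le8$, and $\Gamma/\sqrt m\Rightarrow\sigma^2\chi^2_4$. Each of $\lambda,S,\kappa^2$ has order $\sqrt n$.*

*(c) Assumption 3 holds as in (b), and Eq. (3) holds with probability tending to one. The quantity $\tau\log n/n$ has order $\sqrt{\log n}$, and $\Gamma/\sqrt m\Rightarrow\sigma^2\chi^2_4$.*

The proof is in Appendix C. We draw three conclusions.

1. In (a), the right side of Eq. (1) tends to zero, while the left side has an almost surely positive limit. So the printed theorem fails, even when the clean model fits perfectly.
2. In (b), the mean excess loss has order $n^{-1/2}$, while $\tau\log n/n$ has order $(\log n)/n$. So averaging the loss is not enough. Eq. (5) is attained up to constants in both (a) and (b).
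3. By (c), assuming Eq. (3) does not rescue the printed theorem either.

Two steps of the original argument account for this. The second union bound in its Appendix D treats $\|M\|^2\ge t$ as forcing an entry of $M$ to have size at least $\sqrt t$. The last display of its Appendix E bounds inner products by products of *squared* norms, and absorbs the residuals into the constant.

## 4 Related Work

**Denoising in GNNs.** The model, the factor $\tau$ and the form of the bound are due to Liu et al. (2022). Eq. (3) reappears as Theorem 1 of Liu et al. (2024). Earlier, NT and Maehara (2019) bounded filtered Gaussian noise through return probabilities of random walks, and our Lemma 1 is an elementary estimate of the same kind. Ma et al. (2021) interpret aggregation as graph signal denoising. Keriven (2022) and Laha et al. (2026) study regression on aggregated features in random graph models.

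**Perturbed Least Squares.** Our tools are classical. The ratio of the residual to the smallest singular value comes from the perturbation theory of Golub and Wilkinson (1966) and Wedin (1973). Eq. (6) is a relative of their bounds that applies to an unconverged iterate and allows the perturbation to change the rank. Diagonalizing gradient descent is the usual analysis of the iteration of Landweber (1951). Pairing an optimality condition with the error, to get a slow rate in general and a fast rate under conditioning, is familiar from oracle inequalities (e.g., Koltchinskii et al., 2011). We use none of these results as a black box. Our contribution is the corrected statement, its short derivation, and the counterexamples.

## 5 Conclusion

The implicit denoising theorem is false in its printed form. For the mean squared error, its rate holds when the depth, the smoothing parameter or the squared conditioning ratio is at most logarithmic in $n$, and it can fail otherwise. The corrected theorem needs only linear algebra and Markov's inequality.

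## Appendix A. Proof of Lemma 1

The entries of $\eta$ are independent and centered, so $\mathbb E\|\mathcal A\eta\|^2\le d\sigma^2\|\mathcal A\|^2\le d\sigma^2\tau$ by Eq. (2). By Markov's inequality, $\|\mathcal A\eta\|^2$ exceeds $d^2\sigma^2\tau$ with probability at most $1/d$. ∎

**An Optional Refinement.** Lemma 1, and hence Eq. (4), also holds with probability $1-\delta$ for $\nu^2=4d\sigma^2\log(\sqrt2/\delta)$. We use a standard device (Wainwright, 2019, Chapter 2). Put $v=\sigma^2\tau/n$. By independence, each entry $\xi$ of $\mathcal A\eta$ satisfies $\mathbb Ee^{t\xi}\le e^{vt^2/2}$. For an independent standard normal $\gamma$,

$$
\mathbb Ee^{\xi^2/(4v)}=\mathbb Ee^{\gamma\xi/\sqrt{2v}}\le\mathbb Ee^{\gamma^2/4}=\sqrt2 .
$$

Jensen's inequality over the $nd$ entries gives $\mathbb E\exp\big(\|\mathcal A\eta\|^2/(4d\sigma^2\tau)\big)\le\sqrt2$. Markov's inequality gives the claim.

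## Appendix B. Proof of the Main Theorem 1

Write $B=\mathcal AX^*$, $E=\mathcal A\eta$ and $G_j=\nabla f(W_j)=2(B+E)^\top\big((B+E)W_j-Y\big)$.

**The last gradient is small.** We have $G_{j+1}=(I-\alpha H)G_j$, where $H=2(B+E)^\top(B+E)$ has eigenvalues in $[0,L]$ by Assumption 4. In an orthonormal eigenbasis of $H$, each step multiplies each coordinate of the gradient by a number in $[0,1]$. No coordinate changes sign or grows in size, so

$$
k\alpha\|G_k\|\le\alpha\|G_0+\dots+G_{k-1}\|=\|W_0-W_k\|\le2C.\tag{7}
$$

**One completed square.** Put

$$
R=BW^*-Y,\qquad U=B(W_k-W^*),\qquad\Delta=B^+U.
$$

As $W^*$ minimizes $g$, we have $B^\top R=0$. Hence $\langle R,U\rangle=0$ and $g(W_k)-g(W^*)=\|U\|^2$. As $B^+B$ is the orthogonal projection onto the row space of $B$, we have $B\Delta=U$ and $\|\Delta\|\le\|W_k-W^*\|\le2C$. Therefore $\langle G_k,\Delta\rangle=2\langle U+R+EW_k,\;U+E\Delta\rangle$, which rearranges to

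$$
\|U\|^2+\|U+EW_k+E\Delta\|^2=\langle G_k,\Delta\rangle+\|EW_k\|^2+\|E\Delta\|^2-2\langle R,E\Delta\rangle .
$$

Drop the second square on the left. Eq. (7) and the Cauchy–Schwarz inequality give

$$
\|U\|^2\le\frac{4C^2}{k\alpha}+5C^2\|E\|^2+2\|R\|\,\|\Delta\|\,\|E\|.\tag{8}
$$

**The last term.** We bound the last term of Eq. (8) in two ways.

- Since $\|R\|^2\le g(0)=n$, it is at most $4C\sqrt n\,\|E\|$.
- Since $\|R\|\|\Delta\|\le\kappa\|U\|$, it is at most $\frac12\|U\|^2+2\kappa^2\|E\|^2$. Moving $\frac12\|U\|^2$ to the left gives Eq. (6).

Insert $\|E\|\le\nu\sqrt\tau$ from Lemma 1 into both bounds and divide by $n$. This proves Eq. (4), and Eq. (5) follows from Eq. (2). ∎

## Appendix C. Proof of Proposition 1

This appendix is not used in the proof of Theorem 1.

**The graph.** Take four disjoint cliques of size $m$, so $n=4m$. Set $\lambda=S=\lceil2\sqrt m\rceil$ and $a=1/(\lambda+1)$. Then $na^2\le1$ and $r=1-(1-a)^{1/a}>1/2$. Let $Q\in\{0,1\}^{n\times4}$ record clique membership. Under either normalization, $T=QQ^\top/m$ is an orthogonal projection, so

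$$
\mathcal A=rT+a(I-T),\qquad\sum_j\mathcal A_{ij}^2=\frac{r^2}m+a^2\Big(1-\frac1m\Big).\tag{9}
$$

Thus $4\le\tau\le8$, which gives Assumption 2. Assumption 1 holds because $\cosh x\le e^{x^2/2}$.

**The data.** Let

$$
Y_0=\begin{pmatrix}1&0\\1&0\\0&1\\0&1\end{pmatrix},\qquad V=\begin{pmatrix}1&0\\-1&0\\0&1\\0&-1\end{pmatrix}.
$$

Then $Y_0^\top Y_0=V^\top V=2I$ and $V^\top Y_0=0$. Take $Y=QY_0$ and $X^*=QX_0$, with $X_0$ chosen below, so that $B=\mathcal AX^*=rQX_0$.

Let $\Xi=Q^\top\eta/m$ hold the clique means of the noise. By the central limit theorem, the eight entries of $\sqrt m\,\Xi$ converge to independent centered normals of variance $\sigma^2$. In particular $\sqrt m\,Y_0^\top\Xi\Rightarrow\sqrt2\,\sigma\Phi$, where $\Phi$ is a $2\times2$ matrix of independent standard normals.

With $M=X_0+\Xi$, the noisy design is $Z=\mathcal AX=rQM+a(I-T)\eta$. Since $Q^\top(I-T)=0$,

$$
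Z^\top Z=r^2m\,(M^\top M+N),\qquad Z^\top Y=rm\,M^\top Y_0.\tag{10}
$$

Here $N=\frac{a^2}{r^2m}\eta^\top(I-T)\eta$ is positive semidefinite, and $\|N\|\le8\sigma^2/m$.

**The iterates.** For each $m$ there are finitely many noise outcomes. Choose $L$ valid for all of them, and set $\alpha=1/L$. With $W_\infty=Z^+Y$, we have

$$
W_k=\big(I-(I-2\alpha Z^\top Z)^k\big)W_\infty .
$$

So $\|W_k\|\le\|W_\infty\|$ for all $k$, and $W_k\to W_\infty$. Choose $k$ so large that $1/(k\alpha)\le1/m$ and, for every outcome, $\Gamma$ is within $1/m$ of

$$
\Gamma_\infty=g(W_\infty)-g(W^*)=r^2m\,\|X_0(W_\infty-W^*)\|^2 .
$$

It remains to study $W_\infty$ and $\Gamma_\infty$.

**Part (a).** Take $X_0=Y_0$. Then $W^*=I/r$, $\|W^*\|<3$ and $g(W^*)=0$. For every outcome, $\|\Xi\|\le\sqrt8\,\sigma=1/\sqrt2$. So the smallest singular value of $M$ is at least $1/\sqrt2$, and that of $Z$ is at least $r\sqrt{m/2}$. As $\|Y\|=2\sqrt m$, we get $\|W_\infty\|\le2\sqrt2/r<6$. This gives Assumption 3.

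By Eq. (10), the normal equations read

$$
(M^\top M+N)(rW_\infty-I)=-M^\top\Xi-N .
$$

Since $M\to Y_0$ in probability, Slutsky's theorem gives $\sqrt m\,(rW_\infty-I)\Rightarrow-\sigma\Phi/\sqrt2$. Hence

$$
\Gamma_\infty=2m\|rW_\infty-I\|^2\Rightarrow\sigma^2\chi^2_4 .
$$

Finally, $\|\mathcal A\eta\|^2\ge r^2m\|\Xi\|^2\ge m\|\Xi\|^2/4$, and the last quantity converges in distribution to $\sigma^2\chi^2_8/4$. The right side of Eq. (3) tends to zero, so Eq. (3) fails with probability tending to one.

**Part (b).** Take $X_0=m^{-1/4}V$. Then $B^\top Y=0$ and $B^\top B=2r^2\sqrt m\,I$. So $W^*=0$ and $\kappa^2=n/(2r^2\sqrt m)$. Since $m^{1/4}M\to V$ in probability, Eq. (10) gives

$$
\frac{Z^\top Z}{r^2\sqrt m}\to2I\ \text{ in probability},\qquad\frac{Z^\top Y}{r\sqrt m}=\sqrt m\,\Xi^\top Y_0\Rightarrow\sqrt2\,\sigma\Phi^\top.\tag{11}
$$

Thus $rW_\infty\Rightarrow\sigma\Phi^\top/\sqrt2$, and $\Gamma_\infty/\sqrt m=2\|rW_\infty\|^2\Rightarrow\sigma^2\chi^2_4$. As $r>1/2$, Markov's inequality gives

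$$
\limsup_m\,\mathbb P(\|W_\infty\|>6)\le\mathbb P(\sigma^2\chi_4^2/2\ge9)\le1/72 .
$$

One can also enforce Assumption 3 on every outcome, up to the chosen step $k$, by shrinking $\alpha$ on the exceptional event. The violation then still has probability at least $71/72-o(1)$.

**Part (c).** Add to (b) a fifth clique of $\ell=\lceil\sqrt{\log m}\rceil$ nodes, with zero clean features and arbitrary labels. Keep $\lambda$ and $S$, and choose $\alpha$ and $k$ as before.

The matrices $B^\top B$ and $B^\top Y$ are unchanged. The new rows of $Z$ and $Y$ are bounded, so $Z^\top Z$ and $Z^\top Y$ change by $\mathcal O(\ell)=o(\sqrt m)$. The limits in Eq. (11) and their consequences therefore persist.

Eq. (9), applied to the new clique with $\ell$ in place of $m$, gives $\tau/n\sim1/\ell$. So Assumption 2 holds, and both $\tau\log n/n$ and the right side of Eq. (3) have order $\sqrt{\log n}$. On the other hand,

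$$
\mathbb E\|\mathcal A\eta\|^2=2\sigma^2\|\mathcal A\|^2\le2\sigma^2(5+na^2)=\mathcal O(1).
$$

By Markov's inequality, Eq. (3) holds with probability tending to one. ∎
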